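# The limits of central cuts for pseudomonotone$_*$ maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hadjisavvas and Schaible proved that, for an upper semicontinuous pseudomonotone$_*$ map with compact convex values, the analytic center cutting plane method stops at a solution of the variational inequality or has one as a limit point. We examine how far this can be improved. First we characterize the upper semicontinuous pseudomonotone maps, with compact convex values on an open convex set, for which the conclusion holds on every polytope and for every choice of interior cutting points that leaves no ball uncut. For each of the remaining maps we construct a counterexample. We then show that the theorem has no uniform quantitative form, even for Lipschitz pseudomonotone$_+$ maps in the plane. Suppose that a deterministic method makes a bounded number of evaluations, all but $m$ of them at relative depth at least $\alpha$ in the localization set. Then its output can have primal and dual gap at least $(\alpha/4)^{6m+13}$, however large the bound is and however the output is computed. For the primal gap in the plane this is sharp up to a constant factor in the exponent.

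**Keywords:** Variational inequality; Pseudomonotone$_*$ map; Cutting plane method; Gap function; Lower complexity bound.

**Mathematics Subject Classification 2020:** 49J40; 47H04; 65K15; 90C60.

# 1 Introduction

A cutting plane method for a variational inequality evaluates the map at a point deep inside a set known to contain the solutions, and then discards a half-space. Goffin, Marcotte and Zhu [3] analysed such a method, based on analytic centers, for Lipschitz pseudomonotone$_+$ maps. The wider class of pseudomonotone$_*$ maps was introduced in [2] and extended to multivalued maps in [6]. It is essentially characterized by the cutting plane property (CPP), which says that a cut made at a non-solution has all solutions strictly on the retained side. Hadjisavvas and Schaible [7, Theorem 10] showed that for this class the method of [3] stops at a solution or has one as a limit point.

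Two questions remain. Since CPP is only a sufficient condition for convergence, it is not clear whether the class can be enlarged. Nor does the theorem say how many cuts a given accuracy requires.

For monotone maps the second question has a good answer: a suitable average of the centers has small dual gap [12, 10]. Under the Minty condition, Anagnostides, Farina, Sandholm and Zhang [1] obtained a polynomial algorithm by adding an extragradient evaluation to each step of the ellipsoid method, and resolvents play this role in [14]. The negative result closest to ours is the planar example of [1, Section 6.3]. There the ellipsoid method without the extra evaluation fails for a Lipschitz map satisfying the Minty condition.

In Section 2 we answer the first question for the whole family of methods to which the proof in [7] applies. For continuous single valued pseudomonotone maps without zeros, pseudomonotonicity$_*$ turns out to be necessary as well as sufficient. For multivalued maps the exact class is strictly larger. The failing sequences that we construct are not claimed to consist of analytic centers.

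In Section 3 we build a family of Lipschitz pseudomonotone$_+$ maps, which we use in Section 4 to answer the second question. No deterministic way of processing the analytic centers and their values gives a uniform rate, and the same holds for all central methods. For the primal gap in the plane, we also find the order of the number of off-center evaluations that a given accuracy requires. The lower bounds use the resisting oracle technique of [11] and concern deterministic methods only.

We use the following notation. The norm of $\mathbb R^n$ is Euclidean, $a_+=\max\{a,0\}$, and $\mathbb R_{++}A=\{ta:t>0,\ a\in A\}$. Polytopes are bounded and have nonempty interior. For a multivalued map $T$ we set $Z_T=\{x:0\in T(x)\}$ and
$$S(T,K)=\{x\in K:\ \exists x^*\in T(x),\ \langle x^*,y-x\rangle\ge0\ \ \forall y\in K\}.$$
The map $T$ is pseudomonotone if, for all $x^*\in T(x)$ and $y^*\in T(y)$, the inequality $\langle x^*,y-x\rangle\ge0$ implies $\langle y^*,y-x\rangle\ge0$. Equivalently,
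$$\langle x^*,y-x\rangle>0\ \Rightarrow\ \langle y^*,y-x\rangle>0. \tag{1}$$

Two elements $(x,x^*)$ and $(y,y^*)$ of the graph form a *flat pair* if $\langle x^*,y-x\rangle=\langle y^*,y-x\rangle=0$. A pseudomonotone map is pseudomonotone$_*$ if every flat pair satisfies $x^*\in\hat T(y)$ and $y^*\in\hat T(x)$. Here $\hat T\supseteq T$ is the largest pseudomonotone map equivalent to $T$, and $\hat T(x)=\mathbb R_{++}T(x)$ for $x\notin Z_T$ (see [7]). A single valued pseudomonotone map is pseudomonotone$_+$ if $T(x)=T(y)$ for every flat pair. Such a map is pseudomonotone$_*$.

The primal and dual gap functions of a single valued map are
$$g(x)=\sup_{y\in K}\langle T(x),x-y\rangle,\qquad G(x)=\sup_{y\in K}\langle T(y),x-y\rangle .$$
Points $x_k\in K$ and vectors $x_k^*\in T(x_k)$ define the *localization sets*
$$C_0=K,\qquad C_{k+1}=\{x\in C_k:\langle x_k^*,x-x_k\rangle\le0\}.$$

**Definition 1** *Let $0<\alpha\le1/2$. A point $x$ is $\alpha$-central in a polytope $C$ if, for every affine function $\ell$,*
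$$(1-\alpha)\min_C\ell+\alpha\max_C\ell\ \le\ \ell(x)\ \le\ \alpha\min_C\ell+(1-\alpha)\max_C\ell .$$

An $\alpha$-central point is an interior point. The centroid $c$ of $C$ is $\frac1{n+1}$-central [13]. Consequently,
$$p+\lambda(c-p)\ \text{ is }\ \tfrac{\lambda}{n+1}\text{-central for all }p\in C,\ 0<\lambda\le1. \tag{2}$$
We also use Grünbaum's theorem [4]: a cut through the centroid leaves at most the fraction $1-1/e$ of the volume.

# 2 The exact class of maps

In this section $\Omega\subseteq\mathbb R^n$ is open and convex. The map $T:\Omega\to2^{\mathbb R^n}$ is pseudomonotone and upper semicontinuous, with nonempty, compact, convex values.

**Definition 2** *A run on a polytope $K\subset\Omega$ is an infinite sequence $(x_k,x_k^*)$ with $x_k\in\operatorname{int}C_k\setminus S(T,K)$ and $x_k^*\in T(x_k)$. The run is exhaustive if $C_\infty=\bigcap_kC_k$ has empty interior. It is central if, for some $\alpha>0$, every $x_k$ is $\alpha$-central in $C_k$. It fails if no limit point of $\{x_k\}$ lies in $S(T,K)$.*

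Exhaustiveness is property (P) of [7], the only property of analytic centers used in the convergence proof given there.

**Lemma 3** *Every central run is exhaustive.*

**Proof.** Suppose that $C_\infty$ contains a ball of radius $r$. Since $x_k^*\ne0$, centrality gives a point $y_k\in C_k$ at distance at least $2\alpha r$ from $C_{k+1}$. The points $y_k$ are then pairwise at least $2\alpha r$ apart, which is impossible in $K$. ■

**Definition 4** *The map $T$ is pseudomonotone$_\cup$ if every flat pair $(x,x^*),(y,y^*)$ with $x,y\notin Z_T$ satisfies*
$$[x^*,y^*]\subseteq\mathbb R_{++}T(x)\cup\mathbb R_{++}T(y).$$

A pseudomonotone$_*$ map has this property, because both $x^*$ and $y^*$ belong to the convex cone $\mathbb R_{++}T(y)$.

**Proposition 5** *If $T$ is pseudomonotone$_\cup$, then no exhaustive run fails.*

**Proof.** Suppose that an exhaustive run on $K$ fails. The closure $A$ of $\{(x_k,x_k^*)\}$ is a compact subset of the graph of $T$. For $(p,p^*)\in A$ the point $p$ is not a solution, so $p\notin Z_T$. We call the function $\langle p^*,\cdot-p\rangle$ a *limit cut* if $(p,p^*)$ is a limit point of the run, and an *ordinary cut* otherwise.

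Let $\mathcal F$ consist of these functions and of finitely many nonconstant affine functions whose nonpositivity defines $K$. Then $\mathcal F$ is compact, and $C_\infty=\{x:\ell(x)\le0\ \forall\ell\in\mathcal F\}$. This set contains all limit points of $\{x_k\}$.

The compact set $\operatorname{conv}\mathcal F$ contains a nonnegative constant function. Otherwise strict separation gives $w\in\mathbb R^n$ and $w_0\ge0$ with $\langle a,w\rangle+bw_0<0$ for every $\langle a,\cdot\rangle+b\in\mathcal F$. After a small increase of $w_0$, all members of $\mathcal F$ are negative at $w/w_0$. By compactness they are negative on a common ball, which contradicts exhaustiveness.

Evaluating this constant on $C_\infty$, we obtain distinct $\ell_i\in\mathcal F$ and $\lambda_i>0$ such that
$$\textstyle\sum_i\lambda_i\ell_i\equiv0,\qquad \ell_i=0\ \text{ on }C_\infty. \tag{3}$$
At least one $\ell_i$ is a limit cut, since otherwise the sum would be negative at $x_k$ for large $k$.

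Suppose that two limit cuts in (3) come from $(p,p^*)$ and $(q,q^*)$. Since $p,q\in C_\infty$, they form a flat pair. By Definition 4, the sum of the two corresponding terms equals $\nu\langle v^*,\cdot-v\rangle$, with $\nu>0$, $v\in\{p,q\}$ and $v^*\in T(v)$. This function again vanishes on $C_\infty$, so the step can be repeated. Thus all the limit terms add up to
$$\bar\ell=\nu\langle p^*,\cdot-p\rangle,$$
where $\nu>0$, $p$ is a limit point of $\{x_k\}$ and $p^*\in T(p)$.

If (3) contains no ordinary cut, then $\bar\ell\ge0$ on $K$. Hence $p\in S(T,K)$, a contradiction.

Otherwise, let $j$ be the largest index of an ordinary cut in (3). Then $\langle x_j^*,p-x_j\rangle=0$, so $\bar\ell(x_j)\le0$ by pseudomonotonicity. The earlier cuts and the functions defining $K$ are negative at $x_j\in\operatorname{int}C_j$. Hence none of them occurs in (3), and $\bar\ell(x_j)=0$. It follows that $(x_j,x_j^*),(p,p^*)$ is a flat pair with $0\in[x_j^*,p^*]$. This contradicts Definition 4, since $x_j,p\notin Z_T$. ■

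We now construct a counterexample for every other map.

**Proposition 6** *If $T$ is not pseudomonotone$_\cup$, then some exhaustive run on some polytope $K\subset\Omega$ fails. If $T$ is single valued, the run can be chosen central.*

**Proof.** Take a flat pair $(x,x^*),(y,y^*)$ with $x,y\notin Z_T$, and a vector $c^*\in[x^*,y^*]$ outside $\mathbb R_{++}T(x)\cup\mathbb R_{++}T(y)$. Then $x\neq y$, and $c^*$ is not an endpoint of the segment.

*Case 1: $c^*=0$.* Choose $K$ with $x,y\in\operatorname{int}K$. Choose $\lambda\in(0,1)$ such that the compact set $B=y+\lambda(K-y)$ does not meet the closed set $Z_T$. Since $B\subset\operatorname{int}K$, it contains no solution.

Start with $(x_0,x_0^*)=(x,x^*)$. Then $C_1=\{w\in K:\langle y^*,w-y\rangle\ge0\}$ contains $y$. Given $y\in C_k$ with $k\ge1$, let $x_k=y+\lambda(c_k-y)$, where $c_k$ is the centroid of $C_k$, and take any $x_k^*\in T(x_k)$. Since $x_k\in\operatorname{int}C_1$, we have $\langle y^*,x_k-y\rangle>0$, and (1) gives $y\in C_{k+1}$. The run is central by (2), hence exhaustive. It fails because $x_k\in B$ for $k\geq1$.

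*Case 2: $c^*\ne0$.* Separate the ray $\mathbb R_+c^*$ strictly from $T(x)$, and also from $T(y)$. After a small perturbation we get vectors $d_1,d_2$ with
$$\langle c^*,d_i\rangle>0,\qquad \max\langle T(x),d_1\rangle<0,\qquad\max\langle T(y),d_2\rangle<0 .$$
It follows that $\langle y^*,d_1\rangle>0$ and $\langle x^*,d_2\rangle>0$. At some point strictly between $d_1$ and $d_2$, the functionals $x^*$ and $y^*$ take the same value. This is also the value of $c^*$, so it is positive.

After rescaling $d_1$ and $d_2$, we may therefore assume that $x^*$ and $y^*$ are positive at $\rho=d_1+d_2$. Fix $\beta\in(0,1)$ such that they are also positive at $\rho_i=\rho+\beta d_i$, $i=1,2$. These signs show that $y-x,d_1,d_2$ are linearly independent. Complete them to a basis by vectors $w_j$.

By upper semicontinuity there are points $p_1$ near $x$ and $p_2$ near $y$ in the open segment $(x,y)$, and constants $c_0,M,\bar\tau>0$, such that
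$$\langle u,d_i\rangle\le-c_0,\quad\|u\|\le M\qquad\text{for }u\in T(p_i+\tau\rho_i),\ 0<\tau\le\bar\tau .$$
We call such a vector $u$ *of type $i$*. For $q=p_i+\tau\rho_i$ we have $\langle x^*,q-x\rangle>0$ and $\langle y^*,q-y\rangle>0$. By (1),
$$\langle u,\cdot-q\rangle<0\quad\text{on }[x,y],\qquad\text{for all }u\in T(q). \tag{4}$$
Evaluating (4) at $p_i$ gives $\langle u,\rho_i\rangle>0$. Hence $\langle u,\rho\rangle\ge\beta c_0$ and $\langle u,d_{3-i}\rangle\ge\beta c_0$.

For $\kappa>0$ consider the cone
$$\Gamma=\Big\{v=\lambda_1d_1+\lambda_2d_2+\sum_j\nu_jw_j:\ \lambda_1,\lambda_2\ge0,\ |\nu_j|\le\kappa h(v)\Big\},\qquad h(v)=\lambda_1+\lambda_2 .$$
If $\lambda_2\ge\lambda_1$, then $\lambda_1d_1+\lambda_2d_2=\lambda_1\rho+(\lambda_2-\lambda_1)d_2$, and the other case is symmetric. Thus, for small $\kappa$, all vectors $u_1,u_2$ of types 1 and 2 satisfy
$$\max\{\langle u_1,v\rangle,\langle u_2,v\rangle\}\ge\tfrac14\beta c_0\,h(v),\qquad v\in\Gamma. \tag{5}$$

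Let $\Gamma_r=\{v\in\Gamma:h(v)\le r\}$ and $K=[x,y]+\Gamma_{4\bar\tau}$, decreasing $\bar\tau$ so that $K\subset\Omega$. Since the $p_i$ were chosen near $x$ and $y$, we may assume $\max\langle T(p_i),d_i\rangle<0$. The directions $d_i$ are feasible at $p_i$, so $p_1,p_2\notin S(T,K)$.

Put $x_k=p_i+\tau_k\rho_i$, where $i$ alternates between 1 and 2, and take any $x_k^*\in T(x_k)$. These are interior points of $K$ outside $Z_T$, so they are not solutions. By (4) we can choose $\tau_k\downarrow0$ inductively so that $x_k\in\operatorname{int}C_k$. The resulting run fails, since its only limit points are $p_1$ and $p_2$.

To see that it is exhaustive, let $u_i$ be a limit point of the vectors $x_k^*$ of type $i$. Then $\langle u_i,\cdot-p_i\rangle\le0$ on $C_\infty\supseteq[x,y]$, so $u_i$ is orthogonal to $y-x$. If $p+v\in C_\infty$ with $p\in[x,y]$ and $v\in\Gamma$, then $\langle u_i,v\rangle\le0$ for $i=1,2$. Now (5) gives $v=0$. Hence $C_\infty=[x,y]$.

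Finally, let $T$ be single valued, hence continuous. We may then also require $\langle u,\rho_i\rangle\ge c_0$ for $u$ of type $i$. The affine function $f_k=\langle x_k^*,x_k-\cdot\rangle$ is positive on $[x,y]$, and $f_k(p_i)/\tau_k$ lies between two positive constants. Fix a closed segment $E\subset(x,y)$ with $p_1,p_2$ in its relative interior. There are $c_1,c_2>0$ such that $f_k\ge c_1\tau_k$ on $E$ and $f_k\le c_2\tau_k$ on $[x,y]$.

Take $\tau_k=\bar\tau\lambda^k$ with $\lambda>0$ small. The lower estimate for $f_k$ gives the first of the following inclusions. The upper estimate and (5) give the second, for some constant $R$ and all $k\ge2$:
$$E+\Gamma_{4\tau_k}\ \subseteq\ C_k\ \subseteq\ [x,y]+\Gamma_{R\tau_k}.$$
The affine map $p+v\mapsto p+v/\tau_k$ sends $C_k$ to a set lying between two fixed polytopes. It sends $x_k$ to $p_1+\rho_1$ or $p_2+\rho_2$, both interior to the smaller polytope. Since centrality is affinely invariant, the run is central. ■

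**Theorem 7** *Every exhaustive run on every polytope $K\subset\Omega$ has a limit point in $S(T,K)$ if and only if $T$ is pseudomonotone$_\cup$. If $T$ is single valued and has no zeros, this holds if and only if $T$ is pseudomonotone$_*$, and it suffices to consider central runs.*

**Proof.** Combine Lemma 3 with Propositions 5 and 6. For a single valued map, the inclusion in Definition 4 says that $T(y)$ is a positive multiple of $T(x)$. ■

For multivalued maps the new class is strictly larger, even in the absence of zeros.

**Example 8** On $\Omega=\{(s,t,w):s>0,\ s^2+t^2<1\}$ let
$$T(s,t,w)=(-t,s,0)+\partial f(s,t,w),\qquad f=|w|+\frac{w^2}{1-s^2-t^2}.$$
The function $w^2/\varphi$ is convex in $(w,\varphi)$ for $\varphi>0$, and $1-s^2-t^2$ is strictly concave. Hence $f$ is convex, and it is affine on a nondegenerate segment only if $w=0$ there. The map $T$ is monotone and has no zeros.

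If $x\ne y$ belong to a flat pair, then $f$ is affine on $[x,y]$, so both points lie in the plane $w=0$. There $T(s,t,0)=\{(-t,s)\}\times[-1,1]$, and flatness gives $y=\lambda x$, say with $\lambda>1$. Then $\mathbb R_{++}T(y)\subsetneq\mathbb R_{++}T(x)$. Thus $T$ is pseudomonotone$_\cup$ but not pseudomonotone$_*$.

Even CPP fails for this map. Take a polytope in $\Omega\cap\{t/4+w\ge0\}$ that has $x=(\frac14,0,0)$ and $y=(\frac12,0,0)$ in the relative interior of a facet. Then $x$ is a solution and $y$ is not, although every cut at $y$ passes through $x$.

# 3 A family of pseudomonotone$_+$ maps

For a polytope $K\subset\mathbb R^n$, $n\ge2$, let $\mathcal T(K)$ be the set of pseudomonotone$_+$ maps $T:K\to\mathbb R^n$ that are $1$-Lipschitz and satisfy $\|T\|\le1$. We construct members of $\mathcal T(K)$ whose values outside a narrow strip do not reveal where the strip lies. To verify pseudomonotonicity we use a Lipschitz version of the first order criterion of [8], which we prove along the way.

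**Lemma 9** *Let $0<\gamma<1$, $\kappa=\gamma/50$ and $\Sigma=\{(r,u):|u|<2\}$. Let $\theta$ be a Lipschitz function on $\Sigma\cap\{r\ge1\}$ such that*
$$\theta(1,u)=(\gamma-u)_+,\qquad\theta(r,u)\ge(\gamma-u)_+,\qquad\partial_r\theta\ge\theta\,\partial_u\theta\ \text{ a.e.}$$
*Then the following map is pseudomonotone$_+$ on $\Sigma$:*
$$W(r,u)=\begin{cases}(\theta(r,u),\,1),& r\ge1,\\ (-u+r\max\{u,\gamma\},\ r+\kappa(1-r)u),&0\le r\le1,\\ -W(-r,-u),&-1\le r\le0,\\ (-(u+\gamma)_+,\,-1),& r\le-1.\end{cases}$$

**Proof.** The formulas agree at $r=0,\pm1$, so $W$ is Lipschitz. For $0\le r\le1$ we have
$$\langle W(r,u),(r,u)\rangle=r^2\max\{u,\gamma\}+\kappa(1-r)u^2 .$$
For $r\ge1$ this product equals $r\theta+u\ge\gamma$. The case $r\le0$ is symmetric. Hence
$$\langle W(x),x\rangle>0\quad\text{for }x\ne0. \tag{6}$$

Let $Q=\langle DW\,v,v\rangle$ with $v=(W_2,-W_1)$, that is,
$$Q=W_2^2\,\partial_rW_1-W_1W_2(\partial_uW_1+\partial_rW_2)+W_1^2\,\partial_uW_2 .$$
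Almost everywhere, $Q=\partial_r\theta-\theta\partial_u\theta\ge0$ for $r>1$, and $Q=(u+\gamma)_+$ for $r<-1$.

The strip $0\le r\le1$ consists of two pieces on which $W$ is polynomial. Put $\chi=1$ on the piece $u\ge\gamma$ and $\chi=0$ on the piece $u\le\gamma$. Then
$$\partial_uW_1+\partial_rW_2=r\chi-\kappa u=\chi W_2-\kappa u\,(1+\chi(1-r)).$$
Since $\chi W_1\le0$ and $\partial_rW_1\ge\gamma$, we get
$$Q\ge\gamma W_2^2-4\kappa|W_1W_2|+\kappa(1-r)W_1^2 .$$
For $r\le\frac12$ the right side is positive whenever $W\neq0$, because $16\kappa^2<2\gamma\kappa$. For $r\ge\frac12$ we have $W_2\ge\frac14$ and $|W_1|\le3$, so the right side is at least $W_2(\gamma/4-12\kappa)>0$. By symmetry, $Q>0$ on each of the four closed polynomial pieces of $\{|r|\le1\}$, except at the origin.

Now take a segment $\tau\mapsto x+\tau v$ in $\Sigma$, with $\|v\|=1$, and put $\psi(\tau)=\langle W(x+\tau v),v\rangle$. By (1), pseudomonotonicity means that once $\psi$ is positive it stays positive. If the segment contains the origin, this follows from (6).

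Otherwise $\|W\|$ is bounded away from zero near the segment. Write $v=v'+\psi W/\|W\|^2$, where $v'\perp W$. Wherever $W$ is differentiable and $Q\ge0$,
$$\langle DW\,v,v\rangle\ge\langle DW\,v',v'\rangle-2\|DW\|\,|\psi|/\|W\|\ge-L|\psi|,$$
with one constant $L$ for a whole neighborhood of the segment. By Fubini's theorem, almost every nearby translate of the segment satisfies
$$\psi(\tau_2)-\psi(\tau_1)\ge-L\int_{\tau_1}^{\tau_2}|\psi|\qquad(\tau_1<\tau_2).$$
By continuity, so does the segment itself. Thus $e^{L\tau}\psi(\tau)$ is nondecreasing as long as it is positive, and $W$ is pseudomonotone.

Finally, let $x\ne y$ form a flat pair. By pseudomonotonicity, $\psi\equiv0$ on $[x,y]$. By (6) the segment avoids the origin. It cannot meet $\{|r|<1\}$, since $Q$ would then vanish along a subsegment of one of the polynomial pieces. Hence $W_2$ is constantly $1$ or constantly $-1$ on $[x,y]$. Since $W(x)$ and $W(y)$ are both orthogonal to $y-x$, they are equal. ■

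Fix $0<\delta\le\frac18$ and Cartesian coordinates $(s,t,\dots)$ such that $|t|\le1$ on $K$. A point or vector written with two coordinates has all further coordinates equal to zero. The first two coordinates of $x_k$ are denoted by $s_k,t_k$.

Put $\omega(\xi)=\min\{\xi,1/\xi\}$ for $\xi>0$ and $\omega(\xi)=0$ for $\xi\le0$. This function is $1$-Lipschitz and satisfies $0\le\omega\le1$, $\xi\omega(\xi)\le1$ and $\omega'+\omega^2\ge0$ a.e. A *pivot* is a pair $(p,h)$ with $p\in\mathbb R$ and $0<h\le1$. For a finite, possibly empty, set $P$ of pivots let
$$\theta_P(s,t)=\max\Big\{2(-t)_+,\ \max_{(p,h)\in P}(h-t)_+\,\omega\Big(\frac{s-p}\delta\Big)\Big\}.$$

A *record* consists of such a set $P$ and of finitely many points $x_k\in K$, each with one of two answers:
$$\text{left: }\ x_k^*=\tfrac\delta4\big(-(t_k)_+,\,-\delta\big);\qquad\text{right: }\ x_k^*=\tfrac\delta4\big(\theta_k,\,\delta\big),\quad\theta_k=\theta_P(s_k,t_k).$$
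We require $\theta_k+t_k>0$ for every right answer. An interval $(a,b)$ is *free* if all left answers have $s_k\le a$, all right answers have $s_k\ge b$, and all pivots have $p\ge b-\delta$.

**Lemma 10** *Suppose that a record has a free interval $(a,b)$ with $b-a\ge8\delta$ and $[a,b]\times[-\delta,\delta]\subset K$. For every $\hat x\in K$ there is $T\in\mathcal T(K)$ such that $T(x_k)=x_k^*$ for all $k$, and $\min\{g,G\}\ge\delta^3/8$ at $\hat x$ and at every $x_k$.*

**Proof.** Choose $\sigma\in\{a+2\delta,b-2\delta\}$ at distance at least $2\delta$ from the first coordinate of $\hat x$. Choose $\gamma>0$ such that $2\gamma\le\delta$ and $2\gamma\le\theta_k+t_k$ for all right answers. Put $r=(s-\sigma)/\delta$ and $u=t-\gamma$. For $r\ge1$ define
$$\theta=\max\Big\{(2\gamma-t)_+,\ \ 2\min\{r-1,1\}(-t)_+,\ \ \max_{(p,h)\in P}(h-t)_+\,\omega\Big(\frac{s-p}\delta\Big)\Big\}.$$
Each term has the form $(h-t)_+\varphi(r)$ with $\varphi'+\varphi^2\ge0$. It therefore satisfies the differential inequality of Lemma 9, and so does the maximum. Since $p\ge\sigma+\delta$ for every pivot, only the first term can be nonzero at $r=1$.

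With $W$ as in Lemma 9, set
$$T=\tfrac\delta4\big(W_1(r,u),\ \delta W_2(r,u)\big).$$
For any displacement $\Delta x$,
$$\langle T,\Delta x\rangle=\tfrac{\delta^2}4\,(W_1\Delta r+W_2\Delta t). \tag{7}$$
Hence $T$ is pseudomonotone$_+$. On $K$ the four partial derivatives of $W$ are bounded by $2$, and $|W_i|\le3$. Thus $T\in\mathcal T(K)$.

At a point with a left answer we have $r\le-2$, so $T(x_k)=x_k^*$. At a point with a right answer we have $r\ge2$ and $(2\gamma-t_k)_+\le\theta_k$, so again $T(x_k)=x_k^*$.

It remains to bound the gaps at a point $x\in K$ with $|r|\ge2$. We specify test points $y\in K$ by their $(r,t)$ coordinates, and we omit the factor $\delta^2/4$ of (7).

If $r\ge2$, the point $y=(0,-\delta)$ gives
$$\langle T(x),x-y\rangle=\theta r+t+\delta\ge\delta .$$
At $y=(1,-\delta)$ and $y=(-1,0)$, the values of $\langle T(y),x-y\rangle$ are at least $2\delta+t$ and $-t$, respectively. One of them is at least $\delta$.

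If $r\le-2$, the point $y=(0,\delta)$ gives
$$\langle T(x),x-y\rangle=-t_+r-t+\delta\ge\delta .$$
At $y=(-1,\delta)$ and $y=(1,\delta)$, the values of $\langle T(y),x-y\rangle$ are at least $2\delta-t$ and $t-\delta$, respectively. One of them is at least $\delta/2$. ■

# 4 Lower bounds for central cuts

A *method* on $K$ is a deterministic procedure that evaluates $T$ at points $x_0,x_1,\dots$ of $K$ and then returns a point $\hat x\in K$. Each choice, including $\hat x$, may depend in any way on the values already received. The number of evaluations must have a bound $N$ that is independent of $T\in\mathcal T(K)$. None of the lower bounds below depends on $N$.

We begin with the algorithm of [3, 7]. Let $0<\eta<1$, and consider a system $\langle a_i,x\rangle\le b_i$. Its $\eta$-approximate analytic centers are the feasible points $x$ that admit multipliers $y_i$ with
$$\sum_iy_ia_i=0,\qquad\sum_i\big(y_i(b_i-\langle a_i,x\rangle)-1\big)^2\le\eta^2 .$$

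**Theorem 11** *Let $K$ be a unit cube in $\mathbb R^n$, $n\ge2$, given by its $2n$ inequalities. Suppose that a method evaluates $T$ only at $\eta$-approximate analytic centers of the system formed by these inequalities and all previous cuts. Then there is $T\in\mathcal T(K)$ such that*
$$\min\{g,G\}\ge\tfrac18\Big(\frac{1-\eta}4\Big)^9$$
*at the output and at every evaluated point.*

**Proof.** Put $\mu=(1-\eta)/2$ and $\delta=\mu^3/8$.

Let $x$ be an approximate center, and suppose that $\langle a_i,v\rangle>0$ for only one index $i$. Let $[x-d_-v,x+d_+v]$ be the chord of the feasible set through $x$. From $\sum_iy_i\langle a_i,v\rangle=0$ we obtain $(1-\eta)/d_-\le(1+\eta)/d_+$. Equivalently,
$$d_-\ge\mu(d_-+d_+). \tag{8}$$

Take coordinates parallel to the edges of $K$, with origin $x_0$. By (8), $x_0$ is at distance at least $\mu$ from every facet. Let $P=\emptyset$ and give the left answer at $x_0$, so that $C_1=K\cap\{t\ge0\}$.

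This answer does not depend on the orientation of the $s$-axis, so we may assume $s_1\ge0$. By (8), we have $t_1\ge\mu\max_Kt$ and $\max_Ks\ge s_1+\mu$. Give the left answer at $x_1$ as well. Its cut is $t_1(s-s_1)\ge-\delta(t-t_1)$, so $s\ge s_1-\delta/\mu$ on $C_2$.

Give the right answer at all later points. There $t_k>0$ and $\theta_k=0$, so the cuts are $t\le t_k$. Hence (8) continues to apply in the direction of the $s$-axis, and for $k\ge2$
$$s_k\ge(1-\mu)(s_1-\delta/\mu)+\mu(s_1+\mu)\ge s_1+\tfrac78\mu^2\ge s_1+8\delta .$$

The interval $(s_1,s_1+8\delta)$ therefore remains free, and the rectangle required in Lemma 10 lies in $K$. By that lemma, at every stage the answers are values of a map in $\mathcal T(K)$. The method must therefore stop, and we apply Lemma 10 to its output. ■

One might hope to escape this bound by using other centers, or by making a few evaluations elsewhere. We call a method an *$(\alpha,m)$-method* if, for every $T\in\mathcal T(K)$, all but at most $m$ of the points $x_k$ are $\alpha$-central in the corresponding $C_k$. The other points are called *off-center*. They may lie anywhere in $K$, even in the discarded region.

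From now on, $K$ is a polytope with $B(0,\frac12)\subseteq K\subseteq B(0,1)$, where the balls are closed.

**Theorem 12** *Let $n\ge2$. For every $(\alpha,m)$-method on $K$ there is $T\in\mathcal T(K)$ such that*
$$\min\{g,G\}\ge(\alpha/4)^{6m+13}$$
*at the output and at every evaluated point.*

**Proof.** Put $\delta=(\alpha/4)^{2m+4}$. Choose coordinates with origin $0$ such that $t_0=0$ and $s_0\le0$. Start with $P=\emptyset$ and give the left answer at $x_0$. Then $(0,\frac14)$ is free, and $t\ge0$ on $C_k$ for $k\ge1$. In particular, every later central point has $t_k>0$.

Direct substitution shows that a left cut retains the points $(s,0)$ with $s\ge s_k+\delta$. A right cut retains those with $s\le s_k-\delta$. Hence, for every free interval $(a,b)\subseteq(0,\frac14)$,
$$[a+\delta,b-\delta]\times\{0\}\ \text{ lies in the current localization set.} \tag{9}$$

We use two kinds of right answer. A *plain* answer leaves $P$ unchanged, and is given only when $t_k>0$. For a *tilted* answer at $x_k$, we first add the pivot $(s_k-\delta,h)$, where $h\le1$ is the largest value that changes none of the earlier right answers. Such an $h$ exists and is positive, because any $h\le\min_j(\theta_j+t_j)$ changes none of them. The new answer satisfies $\theta_k+t_k\ge h>0$. Both kinds therefore extend the record.

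*Step 1: a central left answer.* If $x_k$ is central and $k\geq1$, then $t_k\ge\alpha\max_{C_k}t$. The left cut $t_k(s-s_k)\ge-\delta(t-t_k)$ gives
$$s\ge s_k-\delta/\alpha\quad\text{on }C_{k+1}. \tag{10}$$

*Step 2: a central tilted answer.* Let $(a,b)\subseteq(0,\frac14)$ be free with $b-a\geq2\delta$, and let $x_k$ be central with $s_k\ge a+\delta$. For an earlier right answer at $x_j$, consider
$$\ell_j=t+\theta_j(s-s_k)/\delta .$$
Its maximum on $C_k$ is at most $\ell_j(x_j)$. By (9), its minimum on $C_k$ is at most $0$. Centrality gives $t_k\le(1-\alpha)\ell_j(x_j)$. In the same way, $t_k\le1-\alpha$.

Thus $h'=t_k/(1-\alpha)$ satisfies $h'\le1$ and $h'-t_j\le\theta_j\xi_j$, where $\xi_j=(s_j-s_k+\delta)/\delta$. It follows that $(h'-t_j)_+\,\omega(\xi_j)\le\theta_j$. So a pivot of height $h'$ changes no earlier answer, and the tilted answer has $\theta_k\ge h'-t_k\ge\alpha t_k$. Its cut, together with $t\ge0$, gives
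$$s\le s_k+\delta/\alpha\quad\text{on }C_{k+1}. \tag{11}$$

*Step 3: a stretch of central evaluations.* Let $(a,b)\subseteq(0,\frac14)$ be free, with length $l\ge16\delta/\alpha^3$. We claim that any number of consecutive central evaluations can be answered so that a subinterval of length $\alpha^2l/8$ remains free. Note that $2\delta/\alpha\le\alpha^2l/8$.

As long as $s_k\notin(a,b)$, give the left answer if $s_k\le a$ and the plain right answer if $s_k\ge b$. Let $x_i$ be the first point with $s_i\in(a,b)$. We define an index $q$ and a number $b'$ as follows.

- If $s_i\le(a+b)/2$, put $q=i$ and $b'=b$.
- If $s_i>(a+b)/2$, give the tilted right answer at $x_i$ and put $b'=s_i$. As long as $(a,b')$ is free, (9) and (11) show that later central points satisfy
$$s_k\le\alpha(a+\delta)+(1-\alpha)(b'+\delta/\alpha)\le b'-\alpha l/2+2\delta/\alpha\le b'-\alpha l/4 .$$
Give left answers while $s_k\le a$, and let $x_q$ be the first of these points with $s_q>a$.

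If the stretch ends before $x_q$ appears, a free interval of length $l/2$ remains. Otherwise $b'-s_q\ge\alpha l/4\ge3\delta$. Give the left answer at $x_q$, so that $(s_q,b')$ is free. Give plain right answers for the rest of the stretch.

By (9), the point $(b'-2\delta,0)$ lies in $C_{q+1}$. It also survives all these plain answers. This is clear if $s_k\ge b'-\delta$. If $s_k<b'-\delta$, no pivot contributes to $\theta_k$, so $\theta_k=0$ and the cut is $t\le t_k$.

Using (10), we find for all $k>q$ in the stretch
$$s_k\ge(1-\alpha)(s_q-\delta/\alpha)+\alpha(b'-2\delta)\ge s_q+\alpha^2l/4-2\delta/\alpha\ge s_q+\alpha^2l/8 .$$
Hence $(s_q,s_q+\alpha^2l/8)$ remains free, which proves the claim.

*Step 4: conclusion.* At an off-center point, give the left answer if $s_k$ is at most the midpoint of the current free interval. Otherwise give the tilted right answer. One half of the interval remains free.

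Immediately after the $i$-th off-center evaluation following $x_0$, we therefore have a free interval of length $l_i=\frac14(\alpha/4)^{2i}$. For $i\le m$ we have $l_i\ge64\delta/\alpha^4$. So Step 3 applies, and it leaves a free interval of length at least $8\delta$. Moreover $[0,\frac14]\times[-\delta,\delta]\subset K$.

By Lemma 10, the answers are values of a map in $\mathcal T(K)$ as long as at most $m$ off-center points have been used. Hence the method cannot ask for a further off-center point, and it stops after at most $N$ evaluations. Lemma 10, applied to its output, gives the bound $\delta^3/8\ge(\alpha/4)^{6m+13}$. ■

For monotone maps with $\|T\|\le1$ the situation is quite different, as the certificate argument of [10] shows. After $O(n\ln(2/\varepsilon))$ cuts through centroids, either a zero has been found or $\operatorname{vol}C_k<(\varepsilon/2)^n\operatorname{vol}K$. In the latter case no $y\in K$ satisfies $\langle T(x_j),x_j-y\rangle\ge\varepsilon$ for all $j<k$, since $C_k$ would then contain $y+\frac\varepsilon2(K-y)$. The minimax theorem gives convex weights $\lambda_j$ with $\sum_j\lambda_j\langle T(x_j),x_j-y\rangle\le\varepsilon$ on $K$. Monotonicity then yields $G(\sum_j\lambda_jx_j)\le\varepsilon$. Theorem 12 with $m=0$ shows that no deterministic rule can replace this average for pseudomonotone$_*$ maps.

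We finish by showing that, for the primal gap in the plane, Theorem 12 has the right order in both $m$ and $\alpha$. The double evaluation in the proof is a form of the extragradient step [9], which was used to produce deep cuts in [1].

**Theorem 13** *Let $n=2$, $0<\alpha\le\frac13$ and $0<\varepsilon<1$. Let $m(\alpha,\varepsilon)$ be the least $m$ for which some $(\alpha,m)$-method achieves $g(\hat x)\le\varepsilon$ for all $T\in\mathcal T(K)$. Then*
$$\frac{\ln(1/\varepsilon)}{6\ln(4/\alpha)}-\frac{13}6\ \le\ m(\alpha,\varepsilon)\ \le\ \frac{12\ln(12/\varepsilon)}{\ln(1/\alpha)}+4 .$$

**Proof.** The first inequality follows from Theorem 12. For the second we describe a method. It stops as soon as it evaluates a point with $g\le\varepsilon$, and we assume below that this has not happened.

Fix $z\in S(T,K)$. By CPP, $z$ satisfies every cut strictly, so each $C_k$ contains $z$ and has nonempty interior. Since $g$ is $3$-Lipschitz, no evaluated point lies within $\varepsilon/3$ of $z$.

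A *double evaluation* at $x\in K$ evaluates $T$ at $x$ and at $y=x+\frac\varepsilon8(v-x)$, where $v\in K$ attains $g(x)$. Since $\|v-x\|\le2$,
$$\langle T(y),x-y\rangle=\tfrac\varepsilon8\langle T(y),x-v\rangle\ge\tfrac\varepsilon8\big(\varepsilon-\tfrac\varepsilon2\big)=\tfrac{\varepsilon^2}{16}=:\rho .$$
The cut at $y$ therefore removes all points at distance less than $\rho$ from $x$.

The method first cuts through centroids until the localization set lies in a strip of width less than $\rho$. This takes a bounded number of central evaluations, because a planar convex body of minimal width at least $\rho$ has area at least $\rho^2/2$. Let $s$ be the coordinate along the strip. The method then repeats the following two steps.

**1. Central search.** As long as there is an $\alpha$-central point whose coordinate $s$ differs by more than $\varepsilon/6$ from all those used in central searches so far, evaluate $T$ at such a point.

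**2. Off-center cuts.** Let $[a,b]$ be the range of $s$ on the current localization set $C$. Put $l=b-a$ and $\beta=\min\{3\alpha,\frac12\}$. Choose two points of $C$ with coordinates $a+\beta l$ and $b-\beta l$, and make a double evaluation at each.

All central searches together use at most $12/\varepsilon+1$ evaluations. After Step 1, $s(z)$ lies within $\beta l$ of $a$ or of $b$. This is trivial if $\beta=\frac12$. If $\beta=3\alpha$, then by (2) every value in $[a+\beta l,b-\beta l]$ is the coordinate of an $\alpha$-central point. Were $s(z)$ such a value, $z$ would lie within $\varepsilon/6+\rho<\varepsilon/3$ of an evaluated point.

After Step 2, the range of $s$ is an interval that contains $s(z)$ and omits both $a+\beta l$ and $b-\beta l$. Its length is therefore at most $\beta l\le\alpha^{1/3}l$.

The initial length is at most $2$. After $\lceil3\ln(12/\varepsilon)/\ln(1/\alpha)\rceil$ rounds it is at most $\varepsilon/6$. Every point of the localization set is then within $\varepsilon/3$ of $z$ and may be returned. Each round uses at most four off-center evaluations. ■

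For fixed $\alpha$, the number $m(\alpha,\varepsilon)$ thus grows like $\ln(1/\varepsilon)$. This is also the order of the total number of evaluations used by the method that makes a double evaluation at every centroid. Indeed, by pseudomonotonicity its cut at $y$ can be translated to pass through the centroid $x$ while retaining $K\cap B(z,\rho)$, so Grünbaum's theorem bounds the number of steps. In the plane, therefore, any bounded supply of central cuts reduces the number of other evaluations by at most a constant factor.
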